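\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rulenv}[theorem]{Rule}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dg}{\dagger}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}

\title[Residual rules for iterated Lavrentiev regularization]{The exact rate of noise-level-free residual rules for iterated Lavrentiev regularization under a Lipschitz condition}
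\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the iterated Lavrentiev method with parameters $\alpha_k=\alpha_0\mu^{-k}$ for a monotone equation $F(x)=y$, and ask how accurate it can be when the noise level $\delta$ is unknown and the stopping index is chosen from the residual norms $\|F(x_k^\delta)-y^\delta\|$ alone. We assume that $F'$ is bounded by $\alpha_0$ and has Lipschitz constant $L$, that $x_0-x^\dg=F'(x^\dg)v$ with $L\|v\|$ small, and that the noise condition of Jin and Wang holds. The best iterate then has error $O(\sqrt\delta)$. We prove that the best worst-case rate of a rule based on residual norms is exactly
\[
\delta^{1/4}\,|\log\delta|^{-\frac32\log_2\mu}.
\]
It is attained by an explicit rule that terminates by itself. This rule uses bounds for the constants in the assumptions, but needs no self-adjointness of $F'$. The matching lower bound holds along a sequence $\delta\to0$ for every rule, even for gradients of convex functions, arbitrarily small $L$, and noise that is almost entirely unattainable. It comes from pairs of problems whose residual norms agree at every step, although one noise level is roughly the square of the other. We also show that, without an a~priori bound on the solution, no such rule both terminates and converges.
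\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{The equation and the iteration}

Let $X$ be a real Hilbert space, let $F:\D(F)\subset X\to X$ be monotone and differentiable, and let $x^\dg$ solve $F(x)=y$. We are given data $y^\delta$ whose distance $\delta:=\|y-y^\delta\|>0$ from $y$ is not known. The iterated Lavrentiev method of Bakushinsky and Smirnova \cite{bak-smir} starts at $x_0^\delta=x_0$ and takes one Newton step for each of a sequence of regularized equations:
\begin{equation}\label{eq:iter}
x_{k+1}^\delta=x_k^\delta-\bigl(F'(x_k^\delta)+\alpha_kI\bigr)^{-1}\bigl(F(x_k^\delta)-y^\delta+\alpha_k(x_k^\delta-x_0)\bigr).
\end{equation}
We use the usual geometric parameters $\alpha_k=\alpha_0\mu^{-k}$, $\mu>1$, and write
\[
r_k:=\|F(x_k^\delta)-y^\delta\| .
\]
If $F'$ is Lipschitz continuous and $x_0-x^\dg=F'(x^\dg)v$ with $v$ small, then stopping at $\alpha_k\approx\sqrt\delta$ gives an error $O(\sqrt\delta)$. When $\delta$ is unknown, it is common to choose the index by inspecting the numbers $r_k$. Instead of analyzing one such choice, we ask what all of them together can achieve:
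\begin{center}
\emph{Which rate is possible if the stopping index has to be read off from $r_0,r_1,r_2,\dots$?}
\end{center}

\subsection{Rules based on residual norms}

By Bakushinskii's veto \cite{veto}, a parameter choice that ignores $\delta$ can converge only if the noise is restricted. Hanke and Raus \cite{hanke-raus} required that a fixed fraction of the noise cannot be fitted, and minimized a weighted residual. Jin and Wang \cite{jin-wang} carried this approach over to the iteratively regularized Gauss--Newton method. Rules modelled on theirs were studied for \eqref{eq:iter} by Mahale and Singh \cite{mahale-singh}, under a range-invariance condition, and for a simplified iteration by Singh \cite{singh}.

Our starting point is the paper of Singh and Sharma \cite{singh-sharma}. They replace range invariance by a Lipschitz condition and self-adjointness of $F'$, and minimize $r_k^2/\alpha_k^2$ over a window whose length cannot be certified from the data. They state the rate $O(\delta^{1/4})$, and $O(\sqrt\delta)$ when the selected residual is $O(\delta)$. Among their open problems are an oracle inequality and the removal of self-adjointness. Their rule in fact need not converge (Remark~\ref{rem:source}). Nevertheless, $1/4$ turns out to be the right exponent for the whole family of rules to which it belongs.

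\subsection{Earlier results and the contribution of this paper}

For known $\delta$, Hofmann, Kaltenbacher and Resmerita \cite[Remark~7]{hkr} suggested that discrepancy principles may have an intrinsic deficit in Lavrentiev regularization. The standard remedies use more than the residual norm: one applies a resolvent to the residual vector \cite{mahale-nair,plato}, or compares approximations with each other \cite{hkr}. We know of no published lower bound that covers all residual-based rules for \eqref{eq:iter} under a noise condition. With
\begin{equation}\label{eq:omega}
\omega(\delta):=\delta^{1/4}\,|\log\delta|^{-\frac32\log_2\mu},
\end{equation}
the situation under the Lipschitz and range conditions is as follows.

\begin{center}\small
\begin{tabular}{lll}
\toprule
Choice of the index & Input & Error\\
\midrule
a~priori (Lemma~\ref{lem:control}) & $\delta$ & $O(\sqrt\delta)$\\
Singh--Sharma \cite{singh-sharma} & $(r_k)$ & $O(\delta^{1/4})$ stated; see Remark~\ref{rem:source}\\
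\textbf{Rule~\ref{rule:half}} & $(r_k)$ and a~priori bounds & $O(\omega(\delta))$\\
\textbf{every rule} & $(r_k)$ and a~priori bounds & not $o(\omega(\delta))$ in the worst case\\
\bottomrule
\end{tabular}
\end{center}

\smallskip
Under the assumptions of Section~\ref{sec:prelim} we prove the following.
\begin{itemize}
\item[(i)] \emph{Upper bound.} Iterate until $r_k/\alpha_k$ first exceeds a threshold, say at $k=K$, and go back to the index $K/2+\log_2K-m$. With explicit values of the threshold and of $m$, this gives the error $O(\omega(\delta))$ after $O(|\log\delta|)$ steps, without self-adjointness (Theorem~\ref{thm:upper}).
\item[(ii)] \emph{Lower bound.} No function of the entire sequence $(r_k)$ has worst-case error $o(\omega(\delta))$, even for potential operators (Theorem~\ref{thm:pair}, Corollary~\ref{cor:minimax}). This is the main result. For each rule, any prescribed faster rate fails already on one fixed equation (Corollary~\ref{cor:single}).
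\item[(iii)] \emph{The horizon.} If no bound on $\|v\|$ is given, a rule that always decides after finitely many residual norms cannot be convergent, even for linear self-adjoint problems (Proposition~\ref{prop:horizon}).
\end{itemize}
The loss in (ii) is a nonlinear effect. For linear $F$ the residual norms suffice for $O(\sqrt\delta)$ (Corollary~\ref{cor:variants}).

The idea behind (ii) is simple. Suppose that $r_k$ decays like $\alpha_k$ and then levels off at a height $d$. This can happen because $\delta\approx d$. It can also happen because $\delta\approx d^2$ and the Newton steps, which may become unstable once $\alpha_k<\sqrt\delta$, have begun to oscillate. In the first case all iterates with $\alpha_k\ll\sqrt d$ may be poor. So one has to stop near $\alpha_k=\sqrt d$, and in the second case this costs $\delta^{1/4}$. The logarithm appears because an instability needs about $\log_2|\log\delta|$ steps to develop. The main work is to make the two residual sequences exactly equal while keeping $F$ monotone.

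We do this by prescribing the iterates first and interpolating an operator afterwards. That technique is familiar from the worst-case examples of Cartis, Gould and Toint \cite{cgt}. The question is also related in spirit to the prescribed GMRES residual curves of Greenbaum, Pt\'ak and Strako\v s \cite{gps}.

\subsection{Organization and notation}

Section~\ref{sec:prelim} contains the assumptions and the rule. Sections~\ref{sec:upper}, \ref{sec:lower} and~\ref{sec:horizon} prove (i), (ii) and (iii), respectively. We write $e_k:=x_k^\delta-x^\dg$, $A:=F'(x^\dg)$ and $A_k:=F'(x_k^\delta)$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$.

\section{Assumptions and the stopping rule}\label{sec:prelim}

Fix $\alpha_0,L,\varrho>0$, $\mu>1$ and $\kappa\in(0,1)$ with
\begin{equation}\label{eq:small}
\mu L\varrho+\mu\sqrt{2L\varrho}<1,
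\end{equation}
and put
\[
C_0:=\frac{2\mu\varrho}{1-\mu L\varrho},\qquad \sigma:=\varrho-\frac{LC_0^2}{2}.
\]
Condition \eqref{eq:small} gives $\sigma>0$, and hence $L^2C_0^2<2L\varrho<1$. For $\varrho=\|v\|$ it is implied by the smallness conditions of \cite{singh-sharma}. Unless stated otherwise, constants depend only on $\alpha_0,\mu,L,\varrho,\kappa$.

\begin{assumption}\label{ass:F}
On an open ball in $\D(F)$ with center $x^\dg$ and radius larger than $C_0\alpha_0$, the operator $F$ is monotone and Fr\'echet differentiable, and
\[
\|F'(x)\|\le\alpha_0,\qquad \|F'(x)-F'(z)\|\le L\|x-z\| .
\]
\end{assumption}

\begin{assumption}\label{ass:source}
We have $x_0-x^\dg=Av$ for some $v$ with $\|v\|\le\varrho$.
\end{assumption}

If an iterate is undefined or lies outside $\D(F)$, we regard its residual and error, and all later ones, as infinite. The next assumption is the noise condition of \cite{jin-wang}.

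\begin{assumption}\label{ass:noise}
We have $r_k\ge\kappa\delta$ for all $k\ge0$.
\end{assumption}

Let $\PP=\PP(L,\varrho,\kappa)$ be the class of problems $(X,F,x^\dg,x_0,y^\delta)$ that satisfy Assumptions~\ref{ass:F}--\ref{ass:noise}. The lower bounds will hold on a subclass $\PP_0$. It consists of the problems for which $F$ is the gradient of a convex function on $X$, the bounds of Assumption~\ref{ass:F} hold on all of $X$, and the noise satisfies the stronger condition
\begin{equation}\label{eq:dist}
\dist\bigl(y^\delta,F(X)\bigr)\ge\kappa\delta .
\end{equation}

\begin{definition}
A \emph{residual rule} is any map that assigns an index $k_*\ge0$ to each sequence $(r_k)_{k\ge0}$. It may depend on $\alpha_0,\mu,L,\varrho,\kappa$. For a class $\mathcal Q$ of problems, $\err(k_*,\mathcal Q,\delta)$ is the supremum of $\|e_{k_*}\|$ over the problems in $\mathcal Q$ with noise level $\delta$.
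\end{definition}

No continuity or computability is required of a residual rule, and it may inspect infinitely many residuals. Our own rule needs only finitely many. It uses the constants
\[
M:=4\mu C_0\alpha_0,\quad c_1:=1+\log_\mu\frac{M}{\kappa\sigma\alpha_0},\quad
c_2:=\log_2\bigl(4\log_\mu(4\mu^2)\bigr),\quad m:=\frac{c_1}2+c_2+3 .
\]

\begin{rulenv}\label{rule:half}
Run \eqref{eq:iter} up to the first index $K$ with $r_K>M\alpha_K$. Choose
\[
k_*:=\Bigl\lfloor \frac K2+\log_2K-m\Bigr\rfloor
\]
if $K\ge1$ and this number lies in $[0,K)$, and choose $k_*:=0$ otherwise.
\end{rulenv}

\begin{remark}\label{rem:source}
Rule~\ref{rule:half} uses the functional $\theta(k)=r_k^2/\alpha_k^2$ of \cite{singh-sharma} only to find the horizon. Minimizing $\theta$ does not give a convergent method. Take $F(\xi,w)=(\alpha_0\xi,0)$ on $\RR^2$, $x_0=0$, $x^\dg=(1,0)$ and $y^\delta=(\alpha_0,\delta)$. Then
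\[
\theta(0)=1+\frac{\delta^2}{\alpha_0^2},\qquad
\theta(k+1)=\mu^2\Bigl(\frac{\alpha_0^2}{(\alpha_0+\alpha_k)^2}+\frac{\delta^2}{\alpha_k^2}\Bigr),
\]
so $\theta$ is strictly increasing from $k=1$ on. For $\mu<2$ and small $\delta$ the minimizer is $k=1$, where the error is at least $1/2$. Thus the rate in \cite[Corollary~3.10]{singh-sharma} does not hold as stated. In the proof of \cite[Lemma~3.3]{singh-sharma}, the leading part of the term $I_1$ is bounded by $\alpha_k^2\|v\|$, whereas here it is of order $\alpha_k$. The error recursion in the first half of that lemma is not affected, and we rederive it below.
\end{remark}

\section{Termination of the rule and error estimates}\label{sec:upper}

For small $\delta$, let $n\ge1$ be the first index with $\sigma\alpha_n^2<\delta$, and let
\[
\bar n:=n+\lfloor\log_2n-c_2\rfloor .
\]
Then $\mu^{-n}\asymp\sqrt\delta$ and $n\asymp|\log\delta|$. Up to the index $n$, the following lemma is the usual induction \cite{bns,singh-sharma}. We also need the additional steps up to $\bar n$.

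\begin{lemma}\label{lem:control}
There is $\delta_0>0$ such that, for every problem in $\PP$ with $\delta\le\delta_0$, the iterates $x_0^\delta,\dots,x_{\bar n}^\delta$ are well defined and
\begin{align}
\|e_k\|&\le C_0\alpha_k, && 0\le k\le n,\label{eq:tame}\\
\|e_{n+j}\|&\le L^{-1}(4\mu^2)^{2^j}\alpha_{n+j}\le C\delta^{3/8}, && 0\le j\le\bar n-n,\label{eq:grace}\\
r_k&\le M\alpha_k, && 0\le k\le\bar n .\label{eq:res}
\end{align}
\end{lemma}

\begin{proof}
Suppose that $\|e_k\|\le C_0\alpha_0$. Since $A_k$ is monotone,
\[
\|(A_k+\alpha_kI)u\|^2\ge\|A_ku\|^2+\alpha_k^2\|u\|^2,\qquad u\in X .
\]
Hence $\|(A_k+\alpha_kI)^{-1}\|\le1/\alpha_k$ and $\|(A_k+\alpha_kI)^{-1}A_k\|\le1$. By \eqref{eq:iter},
\[
e_{k+1}=(A_k+\alpha_kI)^{-1}\bigl\{\alpha_kA_kv+\alpha_k(A-A_k)v-(F(x_k^\delta)-y-A_ke_k)+y^\delta-y\bigr\}.
\]
The Taylor remainder has norm at most $\frac L2\|e_k\|^2$. So $t_k:=\|e_k\|/\alpha_k$ satisfies
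\begin{equation}\label{eq:rec}
t_{k+1}\le\mu\Bigl(\varrho+L\varrho t_k+\frac L2t_k^2+\frac{\delta}{\alpha_k^2}\Bigr).
\end{equation}
We have $t_0\le\varrho\le C_0$. If $k<n$ and $t_k\le C_0$, then $t_{k+1}\le\mu(2\varrho+L\varrho C_0)=C_0$. This proves \eqref{eq:tame}.

Next, $L\delta/\alpha_{n+j}^2\le L\sigma\mu^{2j+2}\le\mu^{2j+2}$. With $Q_j:=4\mu\max\{Lt_{n+j},\mu^{j+1}\}$, inequality \eqref{eq:rec} therefore gives $Q_{j+1}\le Q_j^2$, and $Q_0=4\mu^2$. By the choice of $c_2$,
\[
Lt_{n+j}\le(4\mu^2)^{2^j}\le\mu^{n/4},\qquad 0\le j\le\bar n-n .
\]
Take $\delta_0$ so small that $\mu^{-n/4}\le LC_0$. At each step of the induction we then have
\begin{equation}\label{eq:square}
\|e_k\|^2\le C_0^2\alpha_0\alpha_k .
\end{equation}
In particular, the iterates stay in the ball where \eqref{eq:rec} is valid. This proves \eqref{eq:grace}.

Finally, \eqref{eq:iter} shows that
\[
F(x_{k+1}^\delta)-y^\delta=-\alpha_k(e_{k+1}-e_0)+\bigl\{F(x_{k+1}^\delta)-F(x_k^\delta)-A_k(e_{k+1}-e_k)\bigr\}.
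\]
By \eqref{eq:square} and $LC_0^2<2\varrho\le C_0$, we obtain for $k<\bar n$
\[
r_{k+1}\le\alpha_k\alpha_0(\varrho+C_0+2LC_0^2)\le4C_0\alpha_0\alpha_k=M\alpha_{k+1}.
\]
Also $r_0\le\alpha_0^2\varrho+\delta\le M\alpha_0$ for small $\delta$.
\end{proof}

\begin{theorem}\label{thm:upper}
Rule~\ref{rule:half} terminates on every problem in $\PP$. There are $\delta_0,C>0$ such that for $\delta\le\delta_0$
\[
K\le\log_\mu(1/\delta)+C,\qquad \|x_{k_*}^\delta-x^\dg\|\le C\,\omega(\delta).
\]
\end{theorem}

\begin{proof}
The index $K$ is finite because $r_k\ge\kappa\delta$ and $\alpha_k\to0$. Let $\delta$ be small. By \eqref{eq:res}, $K>\bar n$. On the other hand,
\[
\kappa\sigma\alpha_n^2<\kappa\delta\le r_{K-1}\le M\alpha_{K-1},
\]
which gives $K\le2n+c_1\le4n$ and the asserted bound on $K$. The two bounds on $K$ and the definition of $m$ yield
\[
\frac n2+\frac32\log_2n-C\le\Bigl\lfloor \frac K2+\log_2K-m\Bigr\rfloor\le n+\log_2n-c_2-1\le\bar n .
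\]
So $k_*$ is the middle expression. If $k_*\le n$, then by \eqref{eq:tame}
\[
\|e_{k_*}\|\le C_0\alpha_{k_*}\le C\mu^{-n/2}\,n^{-\frac32\log_2\mu}\le C\omega(\delta).
\]
Otherwise \eqref{eq:grace} gives $\|e_{k_*}\|\le C\delta^{3/8}\le C\omega(\delta)$.
\end{proof}

Two variants are worth recording. The first needs none of the constants $L,\varrho,\kappa$, but it inspects all residuals.

\begin{corollary}\label{cor:variants}
Consider a problem in $\PP$ with $\delta$ small.
\begin{itemize}
\item[(i)] The first index $k$ with $\alpha_k^2\le\inf_jr_j$ satisfies $\|e_k\|\le C\delta^{1/4}|\log\delta|^{-\frac12\log_2\mu}$.
\item[(ii)] If $F$ is linear, then $\|e_{\lfloor K/2\rfloor}\|\le C\sqrt\delta$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) We have $\kappa\delta\le\inf_jr_j\le M\alpha_{\bar n}$. Hence $k\le n+C\le\bar n$ and $\alpha_k\le(M\alpha_{\bar n})^{1/2}$, and Lemma~\ref{lem:control} applies.

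(ii) Here $r_{k+1}=\alpha_k\|(A+\alpha_kI)^{-1}(y^\delta-Ax_0)\|\le\alpha_k\alpha_0\varrho+\delta$. Thus $(M-\mu\alpha_0\varrho)\alpha_K<\delta$, which gives $K\ge2n-C$. So $|K/2-n|\le C$, and we apply \eqref{eq:tame} or the first inequality in \eqref{eq:grace}.
\end{proof}

\section{Problems with identical residual norms, and the lower bound}\label{sec:lower}

For $s,t>0$, replace $F(x)$ by $stF(x/t)$, the data by $st\,y^\delta$, the points $x_0,x^\dg$ by $tx_0,tx^\dg$, and $\alpha_k$ by $s\alpha_k$. This multiplies the iterates by $t$, the constant $L$ by $s/t$, and $\varrho$ by $t/s$. We may therefore assume in the construction that
\[
\alpha_0=2,\qquad\varrho=1,
\]
while $L>0$ may be arbitrarily small. All our problems have $x_0=0$. For the scalar equation $\xi=1$, the $k$th error and the $k$th residual norm both equal $p_k$, where
\[
p_0:=1,\qquad p_{k+1}:=\frac{\alpha_k}{1+\alpha_k}.
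\]
Note that $\alpha_k/3\le p_k\le\mu\alpha_k$ and $p_k-p_{k+1}\ge c\alpha_k$.

\subsection{Staircases and scalar orbits}

Fix a smooth nondecreasing function $S$ with $S=0$ on $(-\infty,\frac14]$, $S=1$ on $[\frac34,\infty)$, and $S(t)=t$ for $|t-\frac12|\le\frac18$. A \emph{step} of height $H\ge0$ on $[a,a+\ell]$ is the function $t\mapsto HS((t-a)/\ell)$. We call it \emph{admissible} if
\[
H\le\eta\min\{1,\ell^2\}.
\]
Here $\eta=\eta(L)\in(0,1)$ is fixed so small that admissible steps have first derivative at most $1/2$ and second derivative at most $L/3$ in modulus. A \emph{staircase} is a function $G$ on $\RR$ whose derivative is a locally finite sum of derivatives of admissible steps, these having disjoint supports. Thus $G$ is smooth, $0\le G'\le1/2$, and $|G''|\le L/3$.

For the scalar operator $G-G(0)$ with solution $0$ and noisy data $-G(0)$, the residual at $w$ is $G(w)$, and \eqref{eq:iter} reads
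\begin{equation}\label{eq:orbit}
w_0=0,\qquad w_{k+1}=\frac{G'(w_k)w_k-G(w_k)}{G'(w_k)+\alpha_k}.
\end{equation}
We call $(w_k)$ the \emph{orbit} of $G$. Put $\gamma:=\frac\eta2(1-1/\mu)^2$.

\begin{lemma}\label{lem:osc}
Let $n\ge1$, and let $(b_k)_{k\ge0}$ be nondecreasing with $0<b_0=\dots=b_n$ and
\begin{equation}\label{eq:growth}
b_k\le\gamma\min\bigl\{1,(b_{k-1}/\alpha_{k-1})^2\bigr\},\qquad k>n .
\end{equation}
Then there is a staircase $G$ with $G(0)=-b_0$ and $G'(0)=0$ whose orbit satisfies $|G(w_k)|=b_k$ and $|w_{k+1}|=b_k/\alpha_k$ for all $k$.
\end{lemma}

\begin{proof}
Put $w_0=0$ and $w_k=\pm b_{k-1}/\alpha_{k-1}$, with the minus sign exactly for $k=n+2,n+4,\dots$. For $k>n$ let $I_k$ be the interval with endpoints $w_k/\mu$ and $w_k$. Since $|w_{k+1}|\ge\mu|w_k|$, these intervals do not overlap, and no $w_j$ lies in the interior of any of them.

Let $G(0)=-b_0$. Place a step of height $b_0+b_{n+1}$ on $I_{n+1}$, and a step of height $b_k-b_{k-2}$ on $I_k$ for $k\ge n+2$. The height on $I_k$ is at most $2b_k$, so all steps are admissible by \eqref{eq:growth}. We obtain $G'(w_k)=0$ for all $k$, $G(w_k)=-b_0$ for $k\le n$, and $G(w_k)=b_k\operatorname{sign}w_k$ for $k>n$. Hence $w_{k+1}=-G(w_k)/\alpha_k$, which is \eqref{eq:orbit}.
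\end{proof}

We shall use the doubly exponential growth that \eqref{eq:growth} permits. Define
\[
\beta^n_k:=\gamma^{-1}\alpha_n^2\quad(k\le n),\qquad
\beta^n_{n+j}:=\gamma^{-1}\alpha_n^2\,\mu^{2(2^j-j-1)}\quad(j\ge0).
\]
This sequence is nondecreasing, $\beta^n_{n+1}=\beta^n_0$, and $\beta^n_k=\gamma(\beta^n_{k-1}/\alpha_{k-1})^2$ for $k>n$. Moreover,
\begin{equation}\label{eq:cap}
b_k=\min\{\beta^n_k,s\}\ \text{ satisfies \eqref{eq:growth} whenever }\ \beta_0^n\le s\le\gamma .
\end{equation}
Indeed, this is clear if $b_{k-1}=\beta^n_{k-1}$. If $b_{k-1}=s$, then $\gamma s^2/\alpha_{k-1}^2\ge s\gamma\beta_0^n/\alpha_n^2=s$.

From now on $N$ is a large integer, and $J$ is an even integer with $\log_2N+3\le J\le\log_2N+5$. We put
\[
\Lambda:=\mu^J\asymp N^{\log_2\mu},\qquad E:=\alpha_N/\Lambda .
\]
Since $2^J-J-1\ge4N$, we have
\begin{equation}\label{eq:reach}
\beta^n_{n+J}\ge1\qquad\text{for } n\le4N .
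\end{equation}

The next lemma produces a large error at one prescribed index and then brings the orbit to rest.

\begin{lemma}\label{lem:spike}
If $N$ is large, then for each $n$ with $2N\le n\le3N$ there is a staircase $G_n$ with $G_n'(0)=0$ whose orbit has the following properties:
\begin{itemize}
\item[(i)] $|G_n(w_k)|=\gamma^{-1}\alpha_n^2$ for $k\le n$;
\item[(ii)] $w_{n+J+1}=E$;
\item[(iii)] $|G_n(w_k)|\le\gamma^{-1}\alpha_n\alpha_{k-1}$ for $k>n+J+1$;
\item[(iv)] $\sum_{k\ge0}G_n(w_k)^2/\alpha_k\le C\alpha_nE^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $i:=n+J+1$ and $s:=\alpha_{i-1}E$. Since $\Lambda\alpha_n/E\le\Lambda^2\mu^{-N}\to0$, we have $\beta^n_0\le s\le\gamma$ for large $N$. Let $G$ be the staircase constructed in Lemma~\ref{lem:osc} for the sequence \eqref{eq:cap}. By \eqref{eq:reach}, $b_k=s$ for $k\ge i-1$. As $J$ is even, $w_i=E$ and $G(E)=s$. The steps on $I_k$, $k>i$, have height zero.

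The step on $I_{n+1}$ rises from $-\beta_0^n$ to $\beta_0^n$. Let $w^*$ be the midpoint of $I_{n+1}$, so that $0<w^*\le\gamma^{-1}\alpha_n<E/3$. Then
\begin{equation}\label{eq:zone}
G(w)=\lambda(w-w^*)\quad\text{for }|w-w^*|\le\tfrac18(1-1/\mu)w^*,\qquad
\lambda:=\frac{2\beta^n_0}{|I_{n+1}|}\ge\alpha_n .
\end{equation}

Now add a step of height $H\in[0,2s]$ on the interval of length $\ell:=\frac12(1-1/\mu)E$ centered at $E$. It is admissible for large $N$, since $s/E^2\to0$. The support of its derivative is disjoint from those of the other steps, and $w_0,\dots,w_i$ are unchanged. The next point of the orbit is
\[
w_{i+1}=\frac{HE/\ell-s-H/2}{H/\ell+\alpha_i}.
\]
For $H=0$ this is negative. For $H=2s$ it is at least $E/3$, because $E/\ell\ge2$ and $\alpha_i\le s/\ell$. We choose $H$ such that $w_{i+1}=w^*$, and call the resulting staircase $G_n$.

If $k>i$ and $w_k$ lies in the interval in \eqref{eq:zone}, then $w_{k+1}=\lambda w^*/(\lambda+\alpha_k)$. Hence $|w_{k+1}-w^*|\le w^*\alpha_k/\lambda\le w^*/\Lambda$. For large $N$ the orbit therefore stays in that interval, and $|G_n(w_{k+1})|\le\alpha_kw^*$. Together with $G_n(w_{i+1})=0$, this proves (iii). Properties (i) and (ii) hold by construction. Finally, $|G_n(w_k)|\le2s$ for $k\le i$. So the sum in (iv) is at most $Cs^2/\alpha_i+C\alpha_n^2\alpha_i\le C\alpha_nE^2$.
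\end{proof}

\subsection{Matching the residuals}

Let $\tau\in(0,1/3)$ be small and put
\[
d:=\tau\alpha_{4N},\qquad\text{so that}\qquad\alpha_{2N}^2=2d/\tau .
\]
We fix first $\tau$, then an integer $n_0\ge0$, and then let $N\to\infty$; the symbol $o(\cdot)$ refers to this limit. In this subsection, $c$ and $C$ depend only on $\mu$ and $L$.

The first problem will have one coordinate for each of the staircases $G_n$, $2N+n_0\le n\le3N$. Denote their orbits by $(w_k^n)$ and their joint residual norm by
\[
a_k:=\Bigl(\sum_{n=2N+n_0}^{3N}G_n(w_k^n)^2\Bigr)^{1/2}.
\]
We have $\sum_n\alpha_n^2\le C\mu^{-2n_0}d/\tau$ and $\sum_n\alpha_nE^2\le C\mu^{-4N}\Lambda^{-2}$. By Lemma~\ref{lem:spike} we can thus fix $n_0=n_0(\tau)$ such that, for large $N$,
\begin{equation}\label{eq:a}
a_0=\dots=a_{2N}\le\tau d,\qquad
\sum_{k\ge0}\frac{a_k^2}{p_k}=o(d),\qquad
a_k^2\le\tau^2d\,p_k^2\quad(k\ge4N).
\end{equation}

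The second problem will have one oscillating coordinate, which becomes unstable at the index $n_1:=4N-J-1$. We set
\begin{equation}\label{eq:b}
b_k:=\min\{\beta_k^{n_1},d/2\}\quad(k<4N),\qquad\zeta:=b_0/\tau .
\end{equation}
For large $N$ we have $b_0=\dots=b_{n_1}\asymp\Lambda^2\mu^{-8N}$, and hence $\zeta=o(d)$. By \eqref{eq:reach}, $b_{4N-1}=d/2$.

The first problem is to have noise of size $d$. Both this noise and the residuals $a_k$ must stay invisible until $k=4N$. We achieve this by coupling the noisy coordinate to the equation $\xi=1$, so that the linearization error of each step removes exactly the excess.

\begin{lemma}\label{lem:mask}
If $\tau$ is small and $N$ is large, there are a staircase $h$ with $0\le h\le C\tau d$ and $h'(1)=0$, and a nondecreasing sequence $(b_k)_{k\ge4N}$ in $[d/2,d]$, with the following property. The iterates $(\xi_k,z_k)$ of \eqref{eq:iter} for the operator
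\[
F_0(\xi,z):=\bigl(\xi+h(\xi+z),\,h(\xi+z)\bigr)
\]
and the data $(1,d)$ satisfy, for all $k\ge0$,
\begin{equation}\label{eq:match}
\|F_0(\xi_k,z_k)-(1,d)\|^2+a_k^2=p_k^2+b_k^2+\zeta^2,\qquad z_{k+1}\ge\frac d{2\alpha_k}.
\end{equation}
\end{lemma}

\begin{proof}
We look for numbers $0=h_{-1}\le h_0\le h_1\le\cdots$ such that
\begin{equation}\label{eq:star}
u_k^2+(d-h_k)^2+a_k^2=p_k^2+b_k^2+\zeta^2,\qquad
u_k:=p_k(1-h_{k-1})-(h_k-h_{k-1})\ge0 .
\end{equation}
They will be the values of $h$ along the iteration.

\emph{Step 1: the indices $k<4N$.} Let $D_k:=(d^2+a_k^2)/p_k$. By \eqref{eq:a}, uniformly for $k\le4N$,
\begin{equation}\label{eq:sum}
\sum_{j<k}D_j\le\frac{Cd^2}{\alpha_k}+o(d)\le C\tau d\le\frac d4 .
\end{equation}
We construct $h_k=h_{k-1}+\Delta$ with $\Delta\in[0,D_k]$ by induction. Let $\Phi_k(\Delta)$ be the left side minus the right side of the equation in \eqref{eq:star}. Since $p_k\ge d/(3\tau)\ge d$, the bound \eqref{eq:sum} gives $0\le u_k\le p_k-\Delta$ and $0\le h_k\le d/4$ for all such $\Delta$. Therefore
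\[
\Phi_k(D_k)\le-p_kD_k+d^2+a_k^2=0 .
\]
By the intermediate value theorem, it remains to show that
\[
\Phi_k(0)=(d-h_{k-1})^2+a_k^2-b_k^2-\zeta^2-p_k^2\bigl(1-(1-h_{k-1})^2\bigr)
\]
is nonnegative. For $k=0$ this is clear.

For $1\le k<2N$ we have $a_k=a_{k-1}$ and $b_k=b_{k-1}$. Also $0\le u_{k-1}\le p_{k-1}(1-h_{k-1})$, because $p_{k-1}\le1$. So \eqref{eq:star} at the index $k-1$ gives
\[
\Phi_k(0)\ge(p_{k-1}^2-p_k^2)\bigl(1-(1-h_{k-1})^2\bigr)\ge0 .
\]
For $2N\le k<4N$, the first inequality in \eqref{eq:sum} gives $h_{k-1}p_k^2\le Cd^2\alpha_k+o(d)\alpha_{2N}^2=o(d^2)$. Hence
\[
\Phi_k(0)\ge\Bigl(\frac9{16}-\frac14-o(1)\Bigr)d^2\ge\frac{d^2}4 .
\]
This completes the induction.

At $k=4N-1$ we have $|\Phi_k'|\le2(p_k+d)\le Cd/\tau$ on $[0,D_k]$. So the last increment is at least $c\tau d$, and $\bar h:=h_{4N-1}$ satisfies
\begin{equation}\label{eq:hbar}
c\tau d\le\bar h\le C\tau d .
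\end{equation}

\emph{Step 2: the indices $k\ge4N$.} Put $h_k:=\bar h$ and $\chi:=1-(1-\bar h)^2\ge\bar h$. Then \eqref{eq:star} holds if we define
\[
b_k^2:=(d-\bar h)^2-\zeta^2-\pi_k,\qquad\pi_k:=\chi p_k^2-a_k^2 .
\]
By \eqref{eq:a} and \eqref{eq:hbar}, $a_k^2\le C\tau\chi p_k^2$. For small $\tau$ we thus have $\mu^{-1}\chi p_k^2\le\pi_k\le\chi p_k^2$. Since $p_{k+1}^2/p_k^2\to\mu^{-2}$, the sequence $(\pi_k)_{k\ge4N}$ is decreasing when $N$ is large. Also $\pi_{4N}=o(d^2)$. It follows that $(b_k)_{k\ge4N}$ is nondecreasing and lies in $[d/2,d]$.

\emph{Step 3: interpolation.} Define $\xi_0=z_0=0$ and
\begin{equation}\label{eq:xiz}
\xi_{k+1}:=\frac{1-h_k}{1+\alpha_k},\qquad z_{k+1}:=\frac{d-h_k}{\alpha_k},\qquad s_k:=\xi_k+z_k .
\end{equation}
Then $\xi_k=(1-h_{k-1})(1-p_k)$, and so $\xi_{k+1}-\xi_k\ge c\alpha_k-d$. Moreover, $z_{k+1}-z_k\ge(1-C\tau-1/\mu)d/\alpha_k$. For small $\tau$ and large $N$ we conclude that
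\[
s_{k+1}-s_k\ge c\Bigl(\alpha_k+\frac d{\alpha_k}\Bigr)-d\ge c\sqrt d .
\]
For each $k$, choose a half of $[s_k,s_{k+1}]$ whose interior does not contain the point $1$, and place on it a step of height $h_{k+1}-h_k\le C\tau d$. These steps are admissible for small $\tau$. Let $h$ be their sum plus the constant $h_0$. Then $h(s_k)=h_k$ and $h'(s_k)=h'(1)=0$.

Consequently $F_0'(\xi_k,z_k)=\diag(1,0)$, and \eqref{eq:iter} reduces to \eqref{eq:xiz}. The residual is $F_0(\xi_k,z_k)-(1,d)=-(u_k,d-h_k)$, so \eqref{eq:match} follows from \eqref{eq:star} and \eqref{eq:xiz}.
\end{proof}

\subsection{The lower bound}

We now assemble the two problems.

\begin{theorem}\label{thm:pair}
There is $c_*>0$ such that, for every large $N$, the class $\PP_0$ contains two finite-dimensional problems $P_1$, $P_2$ with the following properties.
\begin{itemize}
\item[(i)] Their noise levels satisfy $\delta_1\asymp\mu^{-4N}$ and $\delta_2\asymp N^{2\log_2\mu}\mu^{-8N}$.
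\item[(ii)] Their residual norms $r_k$ coincide for all $k\ge0$.
\item[(iii)] For every $k\ge0$, at least one $P_i$ has $\|x_k^{\delta_i}-x^\dg\|\ge c_*\,\omega(\delta_i)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $n$ run through $2N+n_0,\dots,3N$. The problem $P_1$ is given by
\[
F\bigl(\xi,z,(w^n)\bigr)=\bigl(F_0(\xi,z),\,(G_n(w^n)-G_n(0))_n\bigr),\qquad
y^\delta=\bigl(1,d,(-G_n(0))_n\bigr).
\]

The sequence $(b_k)$ from \eqref{eq:b} and Lemma~\ref{lem:mask} is nondecreasing and satisfies \eqref{eq:growth} with $n_1$ in place of $n$. For $k<4N$ this is \eqref{eq:cap}. For $k\ge4N$ it holds because $b_{k-1}/\alpha_{k-1}\ge\tau/(2\mu)$, while $b_k\le d\to0$. Let $G$ be the corresponding staircase from Lemma~\ref{lem:osc}. The problem $P_2$ is given by
\[
F(\xi,z,w)=\bigl(\xi,\,0,\,G(w)-G(0)\bigr),\qquad y^\delta=(1,\zeta,b_0).
\]
In both problems, $x^\dg=(1,0,\dots,0)$ and $y=F(x^\dg)$.

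\emph{Membership in $\PP_0$.} Both operators have symmetric positive semidefinite derivatives, so they are gradients of convex functions. We have $\|F_0'\|\le1+2\sup h'\le2$, and $F_0'$ has Lipschitz constant at most $2\sqrt2\sup|h''|\le L$. The scalar blocks satisfy the same bounds. Since $F'(x^\dg)=\diag(1,0,\dots,0)$, Assumption~\ref{ass:source} holds with $v=-x^\dg$. For $P_1$,
\[
\delta_1^2=h(1)^2+(d-h(1))^2+a_0^2\le(1+\tau^2)d^2,\qquad
\dist(y^\delta,F(X))\ge d-\sup h\ge(1-C\tau)d .
\]
For $P_2$ we have $\delta_2^2=(1+\tau^2)\zeta^2$ and $\dist(y^\delta,F(X))\ge\zeta$. Thus \eqref{eq:dist} holds in both cases if $\tau$ is small. We fix such a $\tau$, and from now on let constants depend on $\tau$ and $n_0$. This also gives (i).

\emph{Residuals.} The iteration acts on each block separately. So the two sides of the identity in \eqref{eq:match} are the values of $r_k^2$ for $P_1$ and for $P_2$. This proves (ii).

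\emph{Errors.} Since $|\log\delta_i|\asymp N$,
\[
\omega(\delta_1)\asymp\mu^{-N}\Lambda^{-3/2},\qquad\omega(\delta_2)\asymp\mu^{-2N}\Lambda^{-1}.
\]
If $k\le2N+n_0+J$, the error of $P_2$ in the first coordinate is $p_k\ge c\mu^{-2N}\Lambda^{-1}$. If $2N+n_0+J<k\le3N$, the error of $P_1$ in the coordinate $w^{k-J-1}$ is $E=2\mu^{-N}\Lambda^{-1}$, by Lemma~\ref{lem:spike}(ii). If $k>3N$, the error of $P_1$ is at least $z_k\ge d/(2\alpha_{3N})\ge c\mu^{-N}$. This proves (iii).
\end{proof}

\begin{corollary}\label{cor:minimax}
For $\mathcal Q=\PP$ and for $\mathcal Q=\PP_0$,
\[
0<\inf_{k_*}\ \limsup_{\delta\to0}\ \frac{\err(k_*,\mathcal Q,\delta)}{\omega(\delta)}<\infty,
\]
where the infimum is over all residual rules.
\end{corollary}

\begin{proof}
A residual rule selects the same index for $P_1$ and $P_2$, so the upper limit is at least $c_*$. Finiteness follows from Theorem~\ref{thm:upper}.
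\end{proof}

\begin{remark}
By \eqref{eq:tame}, $\inf_k\|e_k\|\le C\sqrt\delta$ on $\PP$. Hence no residual rule satisfies an oracle inequality $\|e_{k_*}\|\le C(\inf_k\|e_k\|)^\nu$ on $\PP_0$ with $\nu=1$, or even with some $\nu>1/2$. Since the pair in Theorem~\ref{thm:pair} does not depend on the rule, the lower bound also holds for the expected error of randomized rules, with $c_*/2$ in place of $c_*$.
\end{remark}

The operators in Theorem~\ref{thm:pair} vary with the noise level. The next result shows that constants depending on the equation do not permit a better rate.

\begin{corollary}\label{cor:single}
Let $k_*$ be a residual rule, and let $\tilde\omega$ be a positive function with $\tilde\omega(\delta)=o(\omega(\delta))$ as $\delta\to0$. Then there are a fixed operator $F$ on $\ell^2$, fixed $x^\dg$ and $x_0$, and data $y^{\delta_j}$ with $\delta_j\to0$, such that all the resulting problems belong to $\PP_0$ and
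\[
\|x_{k_*}^{\delta_j}-x^\dg\|\,/\,\tilde\omega(\delta_j)\to\infty .
\]
\end{corollary}

\begin{proof}
Fix $\varepsilon\in(0,1)$ with $\kappa':=(1+\varepsilon)\kappa<1$. We choose blocks in $\PP_0(L,\varrho_j,\kappa')$, $j\ge1$, with operators $F_j$, solutions $x_j^\dg$, initial guess $0$ and noise levels $\delta_j'$. By adding a constant to the operator and the data, we may assume $F_j(0)=0$.

Given the first $j-1$ blocks, take $0<\varrho_j\le2^{-j}\varrho$ with $\alpha_0^2\varrho_j\le2^{-j}\varepsilon\delta_i'$ for all $i<j$. Let $(q_k)$ be the residual norms of the orthogonal sum of the earlier blocks, run with exact data. Then
\[
(r_k)_k\mapsto k_*\bigl(((q_k^2+r_k^2)^{1/2})_k\bigr)
\]
is again a residual rule. Theorem~\ref{thm:pair} provides blocks with arbitrarily small $\delta_j'$ on which its error is at least $c_*(\varrho_j,\kappa')\,\omega(\delta_j')$. We choose one with $\delta_j'\le1/j$ so small that this error exceeds $j\tilde\omega(\delta)$ for all $\delta\in[\delta_j',2\delta_j']$.

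Let $F=\bigoplus_jF_j$, $x^\dg=(x_j^\dg)_j$ and $x_0=0$. The bounds on $F_j'$ and on its Lipschitz constant are uniform in $j$. So $F$ is a Fr\'echet differentiable gradient of a convex function and satisfies the same bounds. Assumption~\ref{ass:source} holds because $\sum_j\varrho_j\le\varrho$.

Define the $j$th data vector to be exact on the blocks $i<j$, equal to the chosen noisy data on block $j$, and zero on the blocks $i>j$. On the latter, the iterates and the residuals remain zero. Since $\|F_i(x_i^\dg)\|\le\alpha_0^2\varrho_i$, the total noise level satisfies $\delta_j'\le\delta_j\le(1+\varepsilon)\delta_j'$. Hence \eqref{eq:dist} holds. The rule selects the index considered in the $j$th step, and its error in block $j$ alone exceeds $j\tilde\omega(\delta_j)$.
\end{proof}

\section{Why termination needs an a priori bound}\label{sec:horizon}

Rule~\ref{rule:half} finds its horizon with the help of the bound $\varrho$. The rule of Corollary~\ref{cor:variants}(i) needs no such bound, but has no finite horizon. We show that these two advantages cannot be combined. This gives a precise form to the observation in \cite[Remark~2.3]{singh-sharma} that the horizon is not certifiable from the data.

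Say that a residual rule \emph{terminates} on a problem if there is $K$ such that the rule returns the same index for all sequences that begin with the $r_0,\dots,r_K$ of this problem. Let $\mathcal L$ be the class of problems with a linear self-adjoint operator $0\le A\le\alpha_0I$, with $x_0-x^\dg$ in the range of $A$, and with noise satisfying \eqref{eq:dist}.

\begin{proposition}\label{prop:horizon}
Suppose that a residual rule terminates on every problem in $\mathcal L$. Then there are fixed $A$, $x^\dg$, $x_0$ and data with $\delta\to0$, forming problems in $\mathcal L$, for which its error does not tend to zero.
\end{proposition}

\begin{proof}
Normalize $\alpha_0=2$. Let $X=L^2(1,2)\oplus\RR^2$, $x_0=0$ and $A(f,a,b)=(\lambda f,\varepsilon a,0)$, where $\lambda$ is the variable in $(1,2)$ and $0<\varepsilon<1$. Put $\varphi_0=1$ and $\varphi_{k+1}(\lambda)=\alpha_k^2/(\lambda+\alpha_k)^2$. For data $(f,a,b)$ we have
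\[
r_k^2=\int_1^2\varphi_kf^2\,d\lambda+a^2\varphi_k(\varepsilon)+b^2 .
\]
The problem with $y=(1,0,0)$, $x^\dg=(1/\lambda,0,0)$ and $y^\delta=(1,0,1)$ belongs to $\mathcal L$, and its residual norms do not depend on $\varepsilon$. Let $K$ be as in the definition of termination, and let $k_*$ be the selected index.

The functions $\varphi_0,\dots,\varphi_K$ are linearly independent on $[1,2]$. So there are continuous $\psi_0,\dots,\psi_K$ such that $\int_1^2\varphi_j\psi_k\,d\lambda$ equals $1$ for $j=k$ and $0$ otherwise. Fix $\varepsilon$ so small that
\[
g_t:=1+\sum_{k=0}^K\bigl(1-\varphi_k(\varepsilon)-t^2\bigr)\psi_k\ge\frac12
\]
for all small $t\ge0$. The data $(\sqrt{g_t},1,t)$ produce the same $r_0,\dots,r_K$ as before, and hence the same $k_*$.

For $t>0$, regard them as perturbations of $y=(\sqrt{g_0},1,0)$, with solution $x^\dg=(\sqrt{g_0}/\lambda,1/\varepsilon,0)$. Their noise level satisfies $\delta^2=t^2+O(t^4)$, and their distance from the range of $A$ is $t$. So these problems belong to $\mathcal L$ for small $t$. The error at the index $k_*$ in the second component is a positive number independent of $t$.
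\end{proof}

\section{Conclusion}

For the iteration \eqref{eq:iter} with geometric parameters, under \eqref{eq:small} and Assumptions~\ref{ass:F}--\ref{ass:noise}, the best worst-case rate obtainable from the residual norms without the noise level is $\omega(\delta)$. The answer is the same for potential operators as for general monotone ones. A noise-level-free method that is to reach $O(\sqrt\delta)$ on this class must therefore use further information, or must change the iteration.

The lower bound says nothing about rules that inspect the iterates or the residual vectors. Its examples are smooth, but only their first two derivatives are bounded uniformly. We have not determined the optimal rate under uniform bounds on higher derivatives, nor for parameter sequences that are not geometric.

\end{document}
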